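\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\widehat{H}_n}

\title{Consistency of Neural R\'enyi Estimation via Five Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair learning algorithms often measure dependence by a neural estimate of the Hirschfeld--Gebelein--R\'enyi (HGR) maximal correlation. Grari, El Hajouji, Lamprier and Detyniecki proved that this estimate is strongly consistent, by combining a universal approximation theorem, bounds on standardized outputs and a uniform law of large numbers. We give a short proof which invokes none of these. A correlation lies in a given open interval exactly when five moments lie in an open subset of $\R^5$. An explicit network construction reaches this set, and the ordinary law of large numbers, applied at a single choice of weights, keeps all nearby networks inside it. A finite cover then gives the result for every compact family allowed by the original proof.
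\end{abstract}

\section{Introduction}

A learned representation can reveal a sensitive attribute even when the two are uncorrelated. The HGR coefficient \cite{renyi} detects such dependence by maximizing the correlation over all transformations of both variables. In practice the transformations are restricted to neural networks and the correlation is computed on a sample. This is the HGR\_NN estimator of \cite{grari19}. Its use as a fairness penalty raises the question of whether it recovers the true coefficient.

Grari, El Hajouji, Lamprier and Detyniecki answer this question with their main theorem \cite[Theorem~1]{grari20}: the estimator is strongly consistent. Most of their written argument controls the division by standard deviations, first under approximation and then uniformly under sampling. Two further steps are supplied by general theorems. In this paper we deal with the division once, by fixing an open set of acceptable moments before choosing any network. After that, only averages have to be compared.

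Our contributions are the following:
\begin{itemize}
\item We prove strong consistency from the strong law for five bounded random variables, dominated convergence and the $\pi$--$\lambda$ theorem;
\item We obtain from the same local lemma the convergence of the estimator over any compact family with positive variances, so that the full strength of the original result is kept;
\item We show that the sample size threshold in the theorem must be allowed to depend on the sample, and that strong consistency also holds for unbounded data.
\end{itemize}

\section{Related Work}

Maximal correlation has been estimated in several ways. Breiman and Friedman \cite{breiman} alternate conditional expectations, while Huang and Xu \cite{huang} study the sample complexity of learning the optimal transformations. Among neural methods, Belghazi et al.\ \cite{mine} prove the consistency of a mutual information estimator from universal approximation \cite{hornik89} and a uniform law of large numbers \cite{geer}. Grari et al.\ \cite{grari20} adapt that scheme to the HGR coefficient. Theirs is the closest work, and the only earlier proof of this theorem that we know.

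The devices we use are classical. Detecting half-spaces in one hidden layer and intersecting them in a second is an old idea; see Lippmann \cite{lippmann}, Blum and Li \cite{blum} and Chui et al.\ \cite{chui}. Monico \cite{monico} and Sung \cite{sung} give recent elementary proofs of uniform approximation with extra layers. We need only mean square approximation, which is easier. Comparing all parameters in a neighbourhood at once, and then taking a finite cover, is the method of Wald \cite{wald} and underlies uniform laws such as Jennrich's \cite{jennrich}. Our contribution is the short proof that results from applying these ideas to an open set of moments.

\section{Problem Statement}

We work under the assumptions of \cite{grari20}. The random vectors $U$ and $V$ take values in compact sets $\mathcal U\subset\R^p$ and $\mathcal V\subset\R^q$. Neither is almost surely constant, so that the coefficient below exists. We observe i.i.d.\ copies $(U_i,V_i)_{i\ge1}$ of $(U,V)$ and write $E_n$ for the average over the first $n$. The Pearson correlation $\rho$ and its sample version $\rho_n$ are defined when the corresponding variances are positive. Any assertion about their values includes the assertion that they are defined.

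\subsection{The HGR Coefficient and its Neural Estimator}

\begin{definition}
The HGR coefficient of $(U,V)$ is
\[
H=\sup_{f,g}\rho\big(f(U),g(V)\big),
\]
where $f,g$ range over the measurable functions for which $f(U)$ and $g(V)$ have finite, positive variance.
\end{definition}

A \emph{family} consists of pairs $(f_\theta,g_\theta)$, indexed by $\theta\in\Theta\subset\R^k$, such that $f_\theta(u)$ and $g_\theta(v)$ are jointly continuous in the parameter and the input. Any feedforward architecture with continuous activations gives a family. Write $\rho(\theta)$ and $\rho_n(\theta)$ for the population and sample correlations of $f_\theta(U)$ and $g_\theta(V)$. We call the family \emph{admissible} if $\Theta$ is nonempty and compact and $\rho(\theta)$ is defined for every $\theta\in\Theta$. These are the conditions used in \cite{grari20}. The neural HGR measure and the HGR\_NN estimator are
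\[
H_\Theta=\sup_{\theta\in\Theta}\rho(\theta)\le H,
\qquad
\Hn=\sup_{\theta\in\Theta}\rho_n(\theta).
\]

\subsection{Networks}

Fix an activation $\psi$ which is either the ReLU or a continuous function with distinct finite limits at $\pm\infty$, such as $\tanh$ or the logistic function. In these two cases put, respectively,
\[
s(x)=\psi(x)-\psi(x-1),
\qquad
s(x)=\frac{\psi(x)-\psi(-\infty)}{\psi(+\infty)-\psi(-\infty)} .
\]
Then $s$ is bounded and continuous, with $s(-\infty)=0$ and $s(+\infty)=1$.

A \emph{network} is a real function $A_3\circ\psi\circ A_2\circ\psi\circ A_1$, where the $A_i$ are affine maps, the widths are arbitrary and $\psi$ acts coordinatewise. Two hidden layers is also the depth of the adversaries trained in \cite{grari20}; one hidden layer is treated in Appendix~\ref{app:compl}. Placing networks side by side shows that they form a vector space, which contains the constants. A network built with $s$ is also a network built with $\psi$, since the affine operations defining $s$ can be absorbed into the $A_i$.

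\section{Theoretical Properties}

We state the results here and compare the argument with the original one. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Consistency of the HGR\_NN}

\begin{definition}[Strong consistency \cite{mine,grari20}]
The HGR\_NN estimator is called strongly consistent when, for each $\epsilon>0$, some admissible family of networks satisfies
\begin{equation}\label{eq:cons}
P\big(\exists N\ \forall n\ge N:\ |\Hn-H|\le\epsilon\big)=1 .
\end{equation}
\end{definition}

As usual for almost sure convergence, $N$ depends on the sample sequence. This is the statement that the argument of \cite{grari20} establishes. With a deterministic $N$ it would be false (Appendix~\ref{app:compl}).

The first lemma supplies one good pair of networks.

\begin{restatable}[approximation]{lemma}{lemapprox}\label{lem:approx}
For every Borel probability measure $\mu$ on $\R^d$, the bounded networks are dense in $L^2(\mu)$.
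\end{restatable}

The second lemma shows that a good pair stays good when we both perturb its weights and pass to a sample.

\begin{restatable}[stability]{lemma}{lemstab}\label{lem:stab}
Consider a family indexed by $T\subset\R^k$, a point $\theta_0\in T$ and an open interval $I$ with $\rho(\theta_0)\in I$. There is an open neighbourhood $B$ of $\theta_0$ in $T$ such that $\rho(\theta)\in I$ for all $\theta\in B$, and
\[
P\big(\exists N\ \forall n\ge N\ \forall\theta\in B:\ \rho_n(\theta)\in I\big)=1 .
\]
\end{restatable}

Together they give the theorem.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
The HGR\_NN estimator is strongly consistent. More precisely:
\begin{itemize}
\item[(a)] For every $\epsilon>0$, some closed ball of positive radius in the full weight space of a pair of networks is admissible and satisfies \eqref{eq:cons}.
\item[(b)] For every admissible family, almost surely $\Hn$ is defined for all large $n$ and converges to $H_\Theta$. Consequently \eqref{eq:cons} holds for every admissible family containing the pair at the centre of the ball in (a).
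\end{itemize}
\end{restatable}

Part (a) already gives Theorem~1 of \cite{grari20}. Part (b) recovers the additional generality of the estimation lemma of that paper.

\subsection{Comparison with the original proof}

The table lists the steps of the proof in \cite{grari20} and what takes their place.

\begin{center}
\begin{tabular}{@{}p{0.53\textwidth}p{0.41\textwidth}@{}}
\toprule
Original proof & Present proof\\
\midrule
Universal approximation, quoted from \cite{hornik89} & Formula \eqref{eq:orthant} and the $\pi$--$\lambda$ theorem\\[3pt]
Error bounds for standardized outputs, with three auxiliary moduli of continuity & Openness of one set in $\R^5$\\[3pt]
Continuity of the variances in the weights, and a uniform lower bound for them & The same open set\\[3pt]
Uniform law of large numbers, quoted from \cite{geer} & Inequality \eqref{eq:triangle}, with a finite cover for (b)\\[3pt]
Uniform convergence of products and quotients & Not needed\\
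\bottomrule
\end{tabular}
\end{center}

\section{Method}

To a pair of functions $(f,g)$ we attach the vector
\[
\Phi_{f,g}(u,v)=\big(f(u),\ g(v),\ f(u)^2,\ g(v)^2,\ f(u)g(v)\big)\in\R^5 ,
\]
abbreviated to $\Phi_\theta$ for the pair $(f_\theta,g_\theta)$. To an open interval $I$ we attach the set
\[
O_I=\Big\{m\in\R^5:\ m_3>m_1^2,\quad m_4>m_2^2,\quad
\frac{m_5-m_1m_2}{\sqrt{(m_3-m_1^2)(m_4-m_2^2)}}\in I\Big\}.
\]
This set is open, because the quotient is continuous on the open set given by the first two conditions. By the definition of correlation,
\begin{equation}\label{eq:dict}
\rho\big(f(U),g(V)\big)\in I\iff E\Phi_{f,g}\in O_I,
\qquad
\rho_n\big(f(U),g(V)\big)\in I\iff E_n\Phi_{f,g}\in O_I .
\end{equation}
Thus membership in $O_I$ guarantees both that the correlation exists and that it is accurate.

For $I=(H-\epsilon,H+\epsilon)$, the definition of $H$ provides a point of $O_I$. The proof moves this point three times: from measurable functions to networks, from the population to the sample, and from one weight vector to its neighbours. Each move can be made small enough to stay in $O_I$.

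\section{Conclusion}

Strong consistency of the HGR\_NN estimator follows from an explicit approximation of indicator functions and a triangle inequality in $\R^5$. As in \cite{grari20}, the family may depend on $\epsilon$ and on the distribution, and it is held fixed as the sample grows.

\section{Broader Impact}

A short proof makes the scope of a fairness guarantee easier to audit. The theorem concerns the exact supremum over a suitable family and a large sample. It does not assert that gradient ascent attains this supremum, or that a prescribed width is enough. A small value reported by a trained adversary is therefore not by itself a certificate of independence.

\section{Appendix}

\subsection{Proofs}\label{app:proofs}

\lemapprox*

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
For $t\in\R^d$ and $j\ge1$, consider the bounded network
\begin{equation}\label{eq:orthant}
h_{t,j}(x)=s\Big(j\Big[\tfrac12-d+\sum_{i=1}^d s\big(j(t_i-x_i)+\sqrt j\,\big)\Big]\Big).
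\end{equation}
As $j\to\infty$, the $i$-th summand tends to $1$ if $x_i\le t_i$ and to $0$ otherwise. The bracket therefore tends to $\frac12$ on the orthant $Q_t=\prod_i(-\infty,t_i]$, and to a limit at most $-\frac12$ elsewhere. Hence $h_{t,j}\to\mathbf 1_{Q_t}$ at every point, and in $L^2(\mu)$ by dominated convergence.

Let $L\subset L^2(\mu)$ be the closed linear span of $1$ and the $h_{t,j}$. The Borel sets whose indicators lie in $L$ include $\R^d$ and are closed under nested differences and increasing countable unions. They also include the orthants, which are closed under intersection and generate the Borel $\sigma$-algebra. By the $\pi$--$\lambda$ theorem \cite[Section~3]{billingsley}, $L$ contains all Borel indicators. It thus contains all simple functions, so $L=L^2(\mu)$.
\end{proof}

\lemstab*

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Choose $\delta>0$ so that $O_I$ contains the open ball of radius $2\delta$ about $E\Phi_{\theta_0}$. By joint continuity and the compactness of $\mathcal U\times\mathcal V$, the point $\theta_0$ has an open neighbourhood $B$ in $T$ such that $|\Phi_\theta-\Phi_{\theta_0}|\le\delta$ throughout $\mathcal U\times\mathcal V$ for all $\theta\in B$. Averaging this bound gives, for all $\theta\in B$ and all $n$,
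\begin{equation}\label{eq:triangle}
|E\Phi_\theta-E\Phi_{\theta_0}|\le\delta,
\qquad
|E_n\Phi_\theta-E\Phi_{\theta_0}|\le\delta+|E_n\Phi_{\theta_0}-E\Phi_{\theta_0}| .
\end{equation}
The last term does not involve $\theta$. By the strong law for the five bounded coordinates of $\Phi_{\theta_0}$, it is almost surely less than $\delta$ for all large $n$. Both claims now follow from \eqref{eq:dict}.
\end{proof}

\thmmain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $I=(H-\epsilon,H+\epsilon)$. By the definition of $H$, some square integrable pair satisfies $E\Phi_{f,g}\in O_I$. The coordinates of $E\Phi_{f,g}$ are $L^2$ inner products among $1$, $f(U)$ and $g(V)$, so they depend continuously on $(f,g)\in L^2(P_U)\times L^2(P_V)$. Since $O_I$ is open, Lemma~\ref{lem:approx} gives a pair of networks, with weights $\theta_0\in\R^k$, such that $\rho(\theta_0)\in I$.

Apply Lemma~\ref{lem:stab} with $T=\R^k$, and let $\Theta\subset B$ be a closed ball of positive radius centred at $\theta_0$. This ball is admissible. Almost surely, for all large $n$, every $\rho_n(\theta)$ with $\theta\in\Theta$ lies in $I$, so their supremum lies in $[H-\epsilon,H+\epsilon]$.

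(b) Let $\eta>0$. Apply Lemma~\ref{lem:stab} at each point of $T=\Theta$ with $I=(-\infty,H_\Theta+\eta)$. Finitely many of the resulting neighbourhoods cover $\Theta$. So, almost surely, $\Hn$ is defined and at most $H_\Theta+\eta$ for all large $n$. Next apply the lemma with $I=(H_\Theta-\eta,\infty)$ at one point where $\rho(\theta)>H_\Theta-\eta$. Almost surely, $\Hn>H_\Theta-\eta$ for all large $n$. Taking $\eta=1,\frac12,\frac13,\dots$ proves the convergence.

If the family contains the central pair from (a), then $H-\epsilon<H_\Theta\le H$, and \eqref{eq:cons} follows.
\end{proof}

\subsection{Complements}\label{app:compl}

The proof above is complete and uses none of the following remarks.

\paragraph{One hidden layer.}
Theorem~\ref{thm:main} also holds for networks with one hidden layer. Only Lemma~\ref{lem:approx} involves the depth, and we can prove it instead by the half-space argument of Cybenko \cite{cybenko} and Hornik \cite{hornik91}. Let $h\in L^2(\mu)$ be orthogonal to every function $x\mapsto s(j(t-w\cdot x)+\sqrt j)$, where $w\in\R^d$, $t\in\R$ and $j\ge1$. Dominated convergence gives $\int_{\{w\cdot x\le t\}}h\,d\mu=0$. By the Cram\'er--Wold theorem \cite[Section~29]{billingsley}, two finite Borel measures that agree on all closed half-spaces are equal. Hence $h^+d\mu=h^-d\mu$, so $h=0$ and these functions span a dense subspace.

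\paragraph{Unbounded data.}
Strong consistency holds even if $\mathcal U=\R^p$ and $\mathcal V=\R^q$, with no moment assumption. Lemma~\ref{lem:approx} does not use compactness. Lemma~\ref{lem:stab} uses it only to ensure that $\Phi_{\theta_0}$ is bounded and that $\Phi_\theta\to\Phi_{\theta_0}$ uniformly as $\theta\to\theta_0$. In the proof of (a), the two networks can be taken to be finite linear combinations of $1$ and the bounded functions \eqref{eq:orthant}. If $\theta$ consists only of the coefficients of these combinations, both properties hold and the proof is unchanged.

\paragraph{The threshold $N$ cannot be deterministic.}
Let $U$ and $V$ be independent and uniform on $\{0,1\}$, so that $H=0$. In any admissible family, $f_\theta(0)\ne f_\theta(1)$ and $g_\theta(0)\ne g_\theta(1)$. For $n\ge2$, the event that $U_1\ne U_2$ and $U_i=V_i$ for all $i\le n$ has probability $2^{-n-1}$. On this event $\rho_n(\theta)=\pm1$ for every $\theta$, so $|\Hn-H|=1$. Thus, for $\epsilon<1$, there is no fixed $n$ at which $|\Hn-H|\le\epsilon$ holds with probability one.

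\end{document}
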